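# SHARP VS. NOISY CONTROL. WHICH FORGETFUL LEARNERS OBEY THE LAW OF EFFECT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent chooses repeatedly between two regimes by comparing a weighted sum of past payoffs, plus a bias, with an i.i.d. noise. The weights are nonincreasing in age and tend to zero, and the payoff of a regime depends on how many times it has been used. The agent obeys the *law of effect* if, on every such schedule of payoffs, moving the bias or the payoffs in favor of a regime never reduces its use.

We prove that exactly two kinds of agent obey the law: the amnesiac, who remembers one period, and the machine of Cho and Rubinchik, which forgets exponentially and has no noise. For the machine the comparison holds along every payoff sequence and at every horizon, although its dynamics need not be monotone. For any other agent, including every logit or probit learner who remembers more than one period, there is a deterministic schedule on which a larger bias strictly *lowers* the long-run frequency of the favored regime. Raising a single payoff can do the same. With three or more options, the law fails whenever memory lasts more than one period.

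It follows that the predictions of Cho and Rubinchik on inhibition and the cost of thinking hold at every memory length and horizon, without their high-cost assumption.

J.E.L. *Classification numbers.* D01, D83, D91.

Keywords: law of effect, reinforcement learning, forgetting, inhibition, monotone comparative statics, threshold autoregression.

## 1. Conceptual motivation and related research

Does a learner use an option more when it pays more? This is the law of effect of Thorndike (1911), and reinforcement models build it into the next choice. Experiments, however, usually count choices over many periods. A better payoff changes the next choice, which changes what is experienced and what is forgotten, and so every later choice. The sign of the total effect has to be proved.

Cho and Rubinchik (2017), henceforth CR, meet this difficulty in a machine that switches between a cognitive and an impulsive regime. They want to read the strength of inhibition from the frequency of thinking, which requires the frequency to respond monotonically. They study the two ends of the memory scale. For an agent who remembers one period, they solve a finite Markov chain (their lemma 2). For one who remembers almost everything, they smooth the control, pass to the mean dynamics and assume that thinking is costly (their proposition 4).

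We determine which agents respond monotonically on every schedule of payoffs, allowing any forgetting curve that decreases to zero and any i.i.d. additive noise. This class contains logit learning from decaying reinforcements, a special case of Camerer and Ho (1999) and Ito and Doya (2009). It also contains linear-filter models of choice like those of Corrado et al. (2005), and the power-law forgetting of Wixted and Ebbesen (1991).

The answer is theorem 2: apart from the amnesiac, only the unsmoothed machine of CR obeys the law. Exponential forgetting and sharp control are thus characterized by a comparative static. Sufficiency comes from theorem 1, a comparison principle for threshold switching between two arbitrary sequences of nondecreasing 1-Lipschitz maps. Necessity uses deterministic schedules tailored to the agent, and is not claimed within i.i.d. environments.

### 1.1. Known routes to monotone responses

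1.1.1. *Monotone dynamics.* Comparative statics of Markov models usually rests on a stochastically increasing transition kernel, see Hopenhayn and Prescott (1992) and, for recent stability theory, Kamihigashi and Stachurski (2026). Under the high-cost assumption of CR, the expected next state jumps *down* as the current state crosses the threshold, so this hypothesis fails.

1.1.2. *Statistics that ignore order.* Babaioff, Kleinberg and Slivkins (2015) prove monotonicity in expectation for UCB1 and related bandit rules. We use their device of attaching payoffs to successive uses of an option, the "stack realization". Their statistics do not depend on how the uses were interleaved. With forgetting they do.

1.1.3. *Two fixed contractions.* With constant payoffs the machine is a piecewise contraction, whose rotation number is known to be monotone in the bias, see Keener (1980) and Laurent and Nogueira (2018). The closest predecessor of theorem 1 is Dance and Silander (2019). They relate threshold itineraries of two fixed maps to mechanical words, and prove for the Kalman filter that the "marginal work" of Niño-Mora (2020) is positive. Our inequality (2) is a finite-horizon statement of that type, and (3) is the familiar non-overlap inequality for such maps. Theorem 1 lets the map change at every use, so that itineraries can be arbitrary binary sequences.

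1.1.4. *Axioms for learning rules.* Börgers, Morales and Sarin (2004) study which rules move the right way, in expectation, from one period to the next. Our requirement compares whole histories across environments.

## 2. The model

**2.1. The decision-making process.** In each period $t=0,1,\dots$ the agent chooses regime C (cognitive) or I (impulsive) and receives a net payoff $\xi_t\in\mathbb R$. An *agent* consists of a forgetting curve
$$1=\lambda_0\ge\lambda_1\ge\lambda_2\ge\cdots,\qquad \lambda_j\to0,$$
and the distribution function $\eta$ of real i.i.d. noises $\varepsilon_t$. Given the inhibition, or bias, $h\in\mathbb R$, the agent computes the index
$$y_t=h+\sum_{s=0}^{t-1}\lambda_{t-1-s}\,\xi_s \tag{1}$$
and chooses C if and only if $y_t\ge\varepsilon_t$.

The agent is *amnesiac* if $\lambda_1=0$, *exponential* if $\lambda_j=\beta^j$ for some $0\le\beta<1$, and *sharp* if the noise is almost surely constant. A constant noise can be absorbed in $h$, so we take it to be zero.

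**2.2. The environment.** A *schedule* is a pair of real sequences $u=(u_k)_{k\ge1}$ and $v=(v_\ell)_{\ell\ge1}$. The $k$-th use of C yields $\xi=u_k$, and the $\ell$-th use of I yields $\xi=v_\ell$.

*Interpretation.* The net payoff is the reinforcement of cognition less that of impulse. In an ordinary two-armed problem, $u$ lists the rewards of C and $-v$ those of I. Schedules accommodate practice and fatigue. Drawing a schedule at random gives i.i.d. payoffs, or Markov payoffs that evolve when a regime is used.

**2.3. The law of effect.** Let $K_T$ be the number of periods $t<T$ in which C is chosen. Triples $(h,u,v)$ are ordered coordinatewise, and $K'_T$ is the count for $(h',u',v')$.

**Definition 1.** An agent *obeys the law of effect* if, whenever $(h,u,v)\le(h',u',v')$, the two choice processes can be defined on one probability space so that $K_T\le K'_T$ for all $T$ almost surely.

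Theorem 2 will show that nothing changes if we ask only for monotone expected counts, or only for monotone long-run frequencies.

## 3. Benchmark: the amnesiac

**Lemma 1.** *An amnesiac obeys the law of effect, whatever the noise.*

*Proof.* Take independent copies $e_0,e^C_k,e^I_\ell$ of the noise. Use $e_0$ for the first decision, $e^C_k$ for the decision that follows the $k$-th use of C, and $e^I_\ell$ likewise. Every decision uses a fresh copy, so the process has the right law.

Call $k$ a C-break if $h+u_k<e^C_k$, and $\ell$ an I-break if $h+v_\ell\ge e^I_\ell$. Let $j$ be the number of C-breaks below $k$, plus one if the first choice is I. The number of I choices before the $k$-th C choice is then the $j$-th smallest I-break. This is read as $0$ if $j=0$, and as $\infty$ if there is no such break.

Raising $(h,u,v)$ removes C-breaks, adds I-breaks, and can change the first choice only from I to C. So, for every $k$, the $k$-th C choice comes no later. □

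## 4. General case: two obstacles

With longer memory, an early payoff moves the later breaks. Nor can we hope to compare choices period by period.

**Example 1.** Take a sharp exponential agent with $u_k=-1$ and $v_\ell=1$. For small $h>0$ the choices are C, I, C, I, …, and for small $h<0$ they are I, C, I, C, …. In every second period only the less inhibited agent thinks.

The counts, too, can be reversed.

**Example 2.** Take a sharp agent who remembers two periods, $\lambda=(1,1,0,0,\dots)$, and let
$$u=(-5,4,0,-2,1,1,1,\dots),\qquad v=(4,-4,2,-4,-4,-4,\dots).$$
The choices and payoffs are as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|---|
| $h=1/2$ | C, −5 | I, 4 | I, −4 | C, 4 | C, 0 | C, −2 | I, 2 | C, 1 |
| $h=3/2$ | C, −5 | I, 4 | C, 4 | C, 0 | C, −2 | I, −4 | I, 2 | I, −4 |

Stronger inhibition lowers the long-run frequency of thinking from one to zero.

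*Interpretation.* The payoff $v_2=-4$ is a gratifying impulsive act. With weak inhibition it is enjoyed early, in the shadow of a contrary experience, and forgotten. With strong inhibition it is postponed until it starts a habit.

## 5. Basic characterization result

### 5.1. A comparison principle

Let $\phi_k,\psi_\ell:\mathbb R\to\mathbb R$ be given for $k,\ell\ge1$. The *threshold path* from $y_0$ chooses C when $y_t\ge0$ and I otherwise. Its $k$-th C choice leads to $y_{t+1}=\phi_k(y_t)$, and its $\ell$-th I choice to $y_{t+1}=\psi_\ell(y_t)$.

A *lower path* is any sequence of states $\hat y_t$ and choices such that

- C is chosen only if $\hat y_t\ge0$, and I only if $\hat y_t\le0$;
- its $k$-th C choice leads to $\hat y_{t+1}\le\phi_k(\hat y_t)$, and its $\ell$-th I choice to $\hat y_{t+1}\le\psi_\ell(\hat y_t)$.

Write $K_T$ and $\hat K_T$ for the two counts of C choices.

**Theorem 1.** *Suppose that all $\phi_k$ and $\psi_\ell$ are nondecreasing and 1-Lipschitz. Then every lower path with $\hat y_0\le y_0$ satisfies $\hat K_T\le K_T$ for all $T$.*

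*Proof.* Let $N^{k,\ell}_n(y)$ be the number of C choices in $n$ periods of the threshold path from $y$, when the first $k$ maps $\phi$ and the first $\ell$ maps $\psi$ have been used up. We show by induction on $n$ that, for all $k,\ell\ge0$, the function $N_n^{k,\ell}$ is nondecreasing and, if $n\ge1$,
$$N^{k,\ell+1}_{n-1}\big(\psi_{\ell+1}(0)\big)\le N^{k,\ell}_n(0). \tag{2}$$
For $n=0$ the function is zero. Let $n\ge1$, and assume monotonicity at all shorter horizons. Relabeling the maps, we may take $k=\ell=0$.

*Step 1: inequality (2).* We compare two paths from $0$. The first is the threshold path. The second starts with I and then follows the threshold rule. Put $\Phi_i=\phi_i\circ\dots\circ\phi_1$ and $\Psi_j=\psi_j\circ\dots\circ\psi_1$, and let
$$a=\inf\{i\ge1:\Phi_i(0)<0\},\qquad b=\inf\{j\ge1:\Psi_j(0)\ge0\}.$$
If $a=\infty$, the first path always chooses C. If $b=\infty$, the second never does. In both cases (2) holds. Otherwise put
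$$p=\Phi_a(0)<0\le q=\Psi_b(0).$$

The first path chooses C $a$ times and reaches $p$. Since $\Psi_j(p)\le\Psi_j(0)<0$ for $1\le j<b$, its next $b$ choices are I. The second path chooses I $b$ times and reaches $q$. Since $\Phi_i(q)\ge\Phi_i(0)\ge0$ for $1\le i<a$, its next $a$ choices are C. For $n\le a+b$, therefore, (2) reads $\max\{n-b,0\}\le\min\{n,a\}$, which is true.

At time $a+b$ both paths have used the same maps. The first is at $\Psi_b(p)$ and the second at $\Phi_a(q)$. The Lipschitz property gives
$$\Phi_a(q)\le p+q\le\Psi_b(p). \tag{3}$$
So for $n>a+b$, inequality (2) follows from monotonicity of $N^{a,b}_{n-a-b}$.

*Step 2: monotonicity.* We have
$$N^{0,0}_n(y)=\begin{cases}1+N^{1,0}_{n-1}(\phi_1(y)),&y\ge0,\\ N^{0,1}_{n-1}(\psi_1(y)),&y<0.\end{cases}$$
This is nondecreasing on each half-line. For $y<0$, (2) gives $N^{0,0}_n(y)\le N^{0,1}_{n-1}(\psi_1(0))\le N^{0,0}_n(0)$. The induction is complete.

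*Step 3: lower paths.* For $0\le t\le T$ let
$$D_t=\hat K_t+N_{T-t}^{\hat K_t,\;t-\hat K_t}(\hat y_t).$$
If the choice at $t$ agrees with the threshold rule, then $D_{t+1}\le D_t$ by monotonicity. Otherwise $\hat y_t=0$ and the choice is I, and $D_{t+1}\le D_t$ by monotonicity and (2). Hence $\hat K_T=D_T\le D_0\le N_T^{0,0}(y_0)=K_T$. □

*Remark 1.* No Lipschitz constant $L>1$ would do. With $\phi_k(y)=Ly-1$ and $\psi_\ell(y)=Ly+1$, the path from $0$ begins C, I, I, while a path from just below $0$ begins I, C, C.

*Remark 2.* The maps may be drawn at random. Consider a first-order threshold autoregression with one threshold, two slopes in $[0,1]$ and any two innovation laws. By theorem 1, the time it spends at or above the threshold, up to any horizon, is stochastically increasing in the initial state and in both innovation laws.

### 5.2. Reversals

A *race* consists of a bias and two finite lists of payoffs, one for each regime. It ends when the agent chooses a regime whose list is exhausted, and that regime wins. Let $W$ be the probability that C wins. A *reversal* is a pair of races $(h,u,v)\le(h',u',v')$, with corresponding lists of equal length, such that $W>W'$.

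**Lemma 2.** *The two races of a reversal can be extended to schedules, using the same continuation for both, so that*
$$\limsup_{T\to\infty}\frac{\mathsf EK'_T}{T}<\liminf_{T\to\infty}\frac{\mathsf EK_T}{T}. \tag{4}$$

*Proof.* Let $0<\gamma<(W-W')/2$, and let $B$ bound $|h|+\sum|u_k|+\sum|v_\ell|$ in both races. Choose $M_j>B$ with $\mathsf P(|\varepsilon_0|\ge M_j-B)\le\gamma2^{-j}$. Append $M_1,M_2,\dots$ to the C-lists and $-M_1,-M_2,\dots$ to the I-lists.

If C has won and the agent has since received exactly $M_1,\dots,M_j$, the index is at least $M_j-B$. So, given that C wins, it is chosen forever with probability at least $1-\gamma$. The same holds for I. All limit points of $\mathsf EK_T/T$ are thus within $\gamma$ of $W$, and those of $\mathsf EK'_T/T$ are within $\gamma$ of $W'$. □

The next two propositions are proved in the appendix. In each, the less inhibited agent gets a chance to use up a negative net payoff and forget it, as in example 2. The chance comes from the shape of memory in the first, and from an error of control in the second.

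**Proposition 1.** *If the agent is not exponential, there is a reversal in which only $h$ changes, and one in which only a single payoff changes.*

**Proposition 2.** *The same conclusion holds if the agent is exponential with $0<\beta<1$ and is not sharp.*

### 5.3. The characterization

**Theorem 2.** *An agent, as defined in section 2.1, obeys the law of effect if and only if it is amnesiac, or is both exponential and sharp.*

*For every other agent, (4) holds for some schedule and some $h<h'$. It also holds for some fixed $h$ and two schedules $(u,v)\le(u',v')$ that differ in a single payoff.*

*Proof.* Lemma 1 covers the amnesiac. The index of a sharp exponential agent is the threshold path from $y_0=h$ for the maps
$$\phi_k(y)=\beta y+(1-\beta)h+u_k,\qquad \psi_\ell(y)=\beta y+(1-\beta)h+v_\ell.$$
If $(h,u,v)\le(h',u',v')$, the unprimed path is a lower path for the primed maps, so theorem 1 applies. Every remaining agent falls under proposition 1 or 2. Lemma 2 then gives (4), which is incompatible with definition 1. □

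*Remark 3.* The condition $\lambda_j\to0$ cannot be dropped: perfect recall, $\lambda_j\equiv1$, obeys the law with any noise. To see this, give both processes the same $\varepsilon_t$. Whenever their counts are equal, their indices are ordered, so the unprimed count cannot overtake the primed one.

## 6. Empirical implications and discussion

### 6.1. Comparative statics at every memory length

In CR, problems are i.i.d. and either simple or novel. In regime C the cognitive unit acts. In regime I the impulsive unit acts, unless the problem is novel and is detected as such, in which case the cognitive unit takes over. The acting unit earns a reward $r\ge0$ on success and suffers a loss $l\ge0$ on failure, both depending on the type of problem. The cognitive unit also pays a cost $\kappa$.

The net payoff $\xi$ is thus $r-\kappa$ or $-l-\kappa$ after a cognitive act, and $-r$ or $l$ after an impulsive one. With memory $(C_t,I_t)$, the index $y_t=C_t-I_t+h$ satisfies
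$$y_{t+1}=\beta y_t+(1-\beta)(h+\xi_t). \tag{5}$$
We resolve ties in favor of C. As in CR, $\hat C$ is the expected total payoff of a period in regime C, and $\bar C+\bar I$ is that of a period in regime I.

**Proposition 3.** *Fix $0\le\beta<1$ and the initial memory. Under a suitable coupling, each of the following changes weakly increases both $K_T$ and the number of acts of the cognitive unit, simultaneously for all $T$:*

*(A) a rise in the inhibition $h$;*

*(B) a fall in the cost $\kappa$;*

*(C) a rise in a success probability of the cognitive unit;*

*(D) a fall in a success probability of the impulsive unit.*

*At every horizon, the expected total payoff is nondecreasing in $h$ if $\hat C\ge\bar C+\bar I$, and nonincreasing otherwise.*

*Proof.* Attach to each use of each regime three independent draws: the type of problem, its detection, and a uniform variable that decides success. Each listed change weakly raises $y_0$ and every map (5), so theorem 1 orders the counts $K_T$.

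The changes do not affect which unit acts at the $\ell$-th use of I. The impulsive unit acts only in regime I, so fewer uses of I mean no more impulsive acts.

Finally, the draws of a period are independent of the past. The expected total payoff is therefore $\hat C\,\mathsf EK_T+(\bar C+\bar I)(T-\mathsf EK_T)$. □

*Interpretation.* CR describe an "uptight dimwit", who would gain from less inhibition, and a "laid-back wise-guy", who would gain from more. The direction in which inhibition can help is decided by the sign of $\hat C-\bar C-\bar I$ alone. Memory length, initial experience and horizon cannot reverse it.

The same ordering holds for the long-run frequency, which theorem 1 shows to be well defined. The proof is in the appendix.

**Proposition 4.** *In (5), let $0\le\beta<1$. Suppose that $h+\xi<0$ has positive probability in regime C, and that $h+\xi>0$ has positive probability in regime I. Then there is a number $\rho$, independent of the initial memory, such that $\sup_T|\mathsf EK_T-\rho T|<\infty$.*

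### 6.2. Discussion

6.2.1. *Carrots and sticks.* In their long-memory limit, CR also find that an alert agent thinks more when the reward $r_f$ for novel problems rises, or the loss $l_f$ falls. These two effects do not hold at every horizon.

Let $0<\beta<1$ and $y_0<0$. Then $K_2$ is the indicator of $\xi_0\ge\theta$, where $\theta=-h-\beta y_0/(1-\beta)$. Choose $h$ and the initial memory so that $\theta=-r_f$. A small rise in $r_f$ removes from this event the outcome in which a novel problem is solved on impulse, and adds no other. That outcome has positive probability in CR, because detection is imperfect, so $\mathsf EK_2$ falls. Taking $\theta=l_f$ does the same for a fall in $l_f$.

6.2.2. *Smoothing the control.* CR approximate their machine by a smooth rule, for example probit with a small standard deviation $\sigma$. By theorem 2, when $0<\beta<1$ this rule violates the law on some schedule, for every $\sigma>0$. Bounding the payoffs does not help when $\sigma$ is small: a violation at a finite horizon involves finitely many payoffs, and these scale with $\sigma$.

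6.2.3. *A third system.* Suppose there are $d$ options. Each has a bias $h_i$, a list of payoffs, and an index formed as in (1) from its own payoffs, with zero recorded in the periods when it is not used. The agent adds a noise vector, i.i.d. over time, and takes the option with the largest sum, breaking ties by the lowest label.

**Proposition 5.** *If $d\ge3$ and $\lambda_1>0$, then, whatever the noise, there are payoffs, biases, a horizon and an option $i$ such that raising $h_i$ strictly lowers the expected number of uses of $i$.*

The proof is in the appendix.

## 7. Conclusions

The machine of CR has two regimes, exponential forgetting and sharp control. Among the agents studied here who remember more than one period, these three features are together necessary and sufficient for the law of effect on all schedules. When they are present, the law holds for every realization of the payoffs and at every horizon, so it can be tested in short experiments.

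We have not determined which noisy or non-exponential agents respond monotonically when payoffs are restricted to be i.i.d. That question is left open, even for logit choice.

## Appendix A. Proofs

*Proof of proposition 1.* Since the agent is not exponential, $\lambda_1>0$ and
$$\Delta=\lambda_{i+1}-\lambda_1\lambda_i\ne0$$
for some $i\ge1$. Put $h=\delta=\lambda_1/4$, and suppose first that there is no noise.

*The opening.* Choose $x$ such that $\Delta x\ge2$ and $\delta+\lambda_jx\ne0$ for $0\le j<i$. Put $x'=-\delta-\lambda_ix$. Let the payoffs in periods $0,\dots,i$ be $x$, then $i-1$ zeros, then $x'$. By (1), the indices $y_0,\dots,y_i$ are nonzero, and
$$y_{i+1}=0,\qquad y_{i+2}=(1-\lambda_1)\delta+\Delta x+\xi_{i+1}\ge2+\xi_{i+1}.$$
To produce this opening, place the payoff of period $t\le i$ next on the C-list if $y_t>0$, and next on the I-list if $y_t<0$.

*The rest of the lists.* With $M=|x|+|x'|+1$, continue as follows:
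$$\text{C-list: }\ M,\ \underbrace{0,\dots,0}_{n},\ -2\delta;\qquad\quad\text{I-list: }\ -1,\ 2\delta.$$
Consider both ways of resolving the tie in period $i+1$. If C is chosen, $M$ is received at once. If I is chosen, $-1$ is received, the next index is at least $1$, and $M$ is received one period later.

In either case the payoffs preceding $M$ have total absolute value at most $M$, and their weights never exceed that of $M$. The index therefore stays at least $\delta$ until $-2\delta$ has been received. From then on, $M$ and its predecessors contribute $o(1)$ to the index as $n\to\infty$.

If the tie went to C, the last payoffs are $-2\delta,-1,2\delta$. Up to $o(1)$, the indices that follow them are
$$-\delta,\qquad \delta-2\delta\lambda_1-1,\qquad 3\delta-2\delta\lambda_2-\lambda_1\le-\delta.$$
All are negative, so I wins. If the tie went to I, the last payoffs are $-2\delta,2\delta$, and the indices are
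$$-\delta,\qquad 3\delta-2\delta\lambda_1\ge\delta,$$
so C wins. Fix $n$ large enough for all these signs to be strict.

*Perturbation.* Replace $h$ by $h\pm\gamma$, or else $x'$ by $x'\pm\gamma$. The tied index becomes $\pm\gamma$. Along either history, every other index moves by at most $\gamma$. For small $\gamma>0$, the larger parameter therefore makes I win, the smaller makes C win, and no index is zero.

Finally, restore the noise, and multiply the bias and all payoffs by $S$. As $S\to\infty$, each of the two noiseless histories is followed with probability tending to one. Hence $W\to1$ and $W'\to0$. □

For an exponential agent write $x_t=y_t-h$, so that $x_0=0$ and $x_{t+1}=\beta x_t+\xi_t$. It helps to allow a more general entry on the C-list. The *block* $[n,c]$ replaces $x$ by $\beta^nx+c$ in one step.

**Lemma 3.** *Let $0<\beta<1$. Given two finite lists, with blocks on the C-list, and finitely many values of $h$, there are ordinary lists whose winning probabilities at these values are arbitrarily close to the given ones.*

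*Proof.* The block $[1,c]$ is the payoff $c$. For $n\ge2$, replace $[n,c]$ by the $n$ payoffs
$$R,\ 0,\ \dots,\ 0,\ c-\beta^{n-1}R.$$
Received consecutively, they send $x$ to $\beta^nx+c$, through intermediate values of at least $\beta^{n-2}R-|x|$. Until a replacement is first interrupted by a choice of I, the values of $x$ at which replacements begin lie in a finite set independent of $R$. So the probability of any interruption tends to zero as $R\to\infty$. Use the same noises for corresponding decisions in the two races. Without an interruption, they have the same winner. □

*Proof of proposition 2.* We first construct a reversal in $h$. By lemma 3 we may use blocks.

*Case 1: bounded noise.* After a shift and a change of scale, the support of the noise has minimum $-1$ and maximum $0$. Then C is certain when $y\ge0$, I is certain when $y<-1$, and both are possible when $-1<y<0$. Take
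$$\text{C-list: }\ \big[n,\,-1-\tfrac\beta4\big];\qquad\quad\text{I-list: }\ -1+\tfrac\beta2,\ \ -1+\beta+\tfrac{\beta^2}2,$$
and let $0<\gamma<\beta^3/4$.

At $h=\gamma$ the first choice is C, and the next three values of $x$ are
$$-1-\tfrac\beta4,\qquad -1-\tfrac\beta2-\tfrac{\beta^2}4,\qquad -1-\tfrac{\beta^3}4.$$
Each forces I, so C wins with probability zero.

At $h=-\gamma$ consider the choices I, C, I, C. As $n\to\infty$, they are made at
$$x=0,\qquad -1+\tfrac\beta2,\qquad -1-\tfrac\beta4+o(1),\qquad -1+\tfrac{\beta^2}4+o(1).$$
For large $n$ each has positive probability, so C wins with positive probability.

*Case 2: noise unbounded above.* Here $\eta<1$ everywhere. Fix $h'>0$ such that
$$1-\eta(h')<\frac{1-\eta(0)}{e}. \tag{6}$$
Let $Y>0$ be a continuity point of $\eta$, and put
$$N=\Big\lceil\frac1{1-\eta(Y)}\Big\rceil,\qquad m=(N+1)n,\qquad V=2Y\beta^{-m}.$$
Take
$$\text{C-list: }\ [m,-Y],\ \underbrace{[n,Y],\dots,[n,Y]}_{N},\ \big[2n,-\tfrac{\beta Y}4\big];\qquad\text{I-list: }\ V,\ -\tfrac{\beta Y}2,\ \tfrac{\beta^2Y}2.$$
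Write $W(h)$ for the winning probability of C. We let $n\to\infty$ with $Y$ fixed.

*An upper bound for $W(h')$.* Suppose the first choice is C, so that $x=-Y$. A choice of I then gives $x=V-\beta Y$. If the remaining $N+1$ blocks are now taken consecutively, each is chosen at a state
$$x\ge\beta^{Nn}(V-\beta Y)\to\infty,$$
so this happens with probability tending to one. Before the last block, $x=2Y\beta^{-n}+O(1)$. Three choices of I after that block are therefore made, up to $o(1)$, at
$$x=-\tfrac{\beta Y}4,\qquad -\tfrac{\beta Y}2-\tfrac{\beta^2Y}4,\qquad -\tfrac{\beta^3Y}4,$$
and they make I win. For large $n$, all four I choices of this history occur at $x<-\beta^3Y/8$. Hence
$$\limsup_{n\to\infty}W(h')\le1-\eta(h')+4\,\eta\big(h'-\tfrac{\beta^3Y}8\big). \tag{7}$$

*A lower bound for $W(0)$.* With probability $1-\eta(0)$ the first choice is I, and $x=V$. The next choice is C with probability tending to one, and gives $x=Y$. There remain $N+1$ blocks.

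Consider the $N+1$ histories in which these blocks are taken with exactly one intervening choice of I, made just before one of them. Each such history contains $N$ choices of C at $x=Y+o(1)$, one choice of I at $x=Y+o(1)$, and one choice of C at $x=\beta Y/2+o(1)$. It ends at $x=-\beta Y/4+o(1)$, with the payoff $-\beta Y/2$ already used. A choice of I now gives $x=\beta^2Y/4+o(1)$, and a further choice of C wins. Hence
$$\liminf_{n\to\infty}W(0)\ge\big(1-\eta(0)\big)\,(N+1)\big(1-\eta(Y)\big)\,\eta(Y)^N\,\eta\big(\tfrac{\beta^2Y}8\big)^2\Big(1-\eta\big(-\tfrac{\beta Y}8\big)\Big). \tag{8}$$

As $Y\to\infty$, the right side of (7) tends to $1-\eta(h')$, and that of (8) to $(1-\eta(0))/e$. By (6), taking first $Y$ and then $n$ large gives $W(0)>W(h')$.

*Case 3: noise unbounded below.* Exchange the regimes, and change the signs of the bias and the payoffs. The choice function becomes $y\mapsto\mathsf P(-\varepsilon_0<y)$. It is nondecreasing, has limits $0$ and $1$, and is everywhere below one. Case 2 and lemma 3 used only these properties. Undoing the exchange replaces $h$ by $-h$ and $W$ by $1-W$, which turns a reversal into a reversal.

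*From inhibition to a payoff.* Given an ordinary race $(h,u,v)$ and a number $H$, form a new race with bias $H$. Add $(1-\beta)(h-H)$ to every payoff, and then put an extra payoff $h-H$ at the head of the C-list. If the first choice is C, the subsequent indices evolve exactly as in the original race. That first choice has probability $\eta(H)$, which tends to one as $H\to\infty$.

All the new payoffs increase with $h$. For large $H$, a reversal in $h$ thus yields a reversal with common bias $H$. Pass from its lower race to its upper race by raising one payoff at a time. At least one step strictly lowers $W$. □

*Proof of proposition 4.* Choose $B$ to bound $|y_0|$ and all values of $|h+\xi|$. Then $[-B,B]$ is invariant under (5). Let $F_T(y)$ be $\mathsf EK_T$ for the initial index $y$. By theorem 1, $F_T$ is nondecreasing. The Markov property then makes $F_T(B)$ subadditive and $F_T(-B)$ superadditive in $T$.

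Let $\tau$ be the first time the index is negative when it starts at $B$, and $\tau'$ the first time it is nonnegative when it starts at $-B$. By hypothesis, a spell in either regime is ended, from any state in $[-B,B]$, by a fixed number of repetitions of an outcome of positive probability. So $\tau$ and $\tau'$ have finite means. The strong Markov property gives
$$F_T(B)\le\mathsf E_BK_{\tau+T}\le\mathsf E\tau+F_T(0),$$
$$F_T(-B)\ge\mathsf E_{-B}K_{\tau'+T}-\mathsf E\tau'\ge F_T(0)-\mathsf E\tau'.$$
By Fekete's lemma, $\inf_TF_T(B)/T$ and $\sup_TF_T(-B)/T$ are therefore the same number $\rho$. Both $\rho T$ and $F_T(y_0)$ lie in $[F_T(-B),F_T(B)]$, an interval of length at most $\mathsf E\tau+\mathsf E\tau'$. One $B$ serves any two initial memories, so $\rho$ does not depend on them. □

*Proof of proposition 5.* Restricted to two options $i<j$, the model is that of section 2, with bias $h_i-h_j$ and with the difference of the two noises as its noise. Suppose the forgetting curve is not exponential, or some such difference is not constant. Then theorem 2 gives a strict reversal of expected counts at a finite horizon. It persists when the biases of the other options are sufficiently negative.

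Otherwise $\lambda_j=\beta^j$ with $0<\beta<1$, and we may take the noise to be zero. Make the biases of all but three options very negative. Let
$$h_1=\pm\gamma,\qquad h_2=0,\qquad h_3=-\tfrac{1+\beta}2,\qquad\text{where }0<\gamma<\tfrac{1-\beta}2.$$
Give option 1 the payoffs $-1/\beta,1,1,\dots$, option 2 the payoffs $-1,0,-1,0,0,\dots$, and option 3 the payoffs $1,1,\dots$.

With $h_1=\gamma$, the first choices are 1, 2, after which the indices are $(\gamma-1,\,-1,\,h_3)$. Option 3 is chosen. Its index is thereafter at least $(1-\beta)/2$, and the others are at most $\gamma$. So option 1 is used exactly once.

With $h_1=-\gamma$, the first choices are 2, 1. The indices in the next three periods are
$$(-\gamma-1/\beta,\,-\beta,\,h_3),\qquad(-\gamma-1,\,-\beta^2,\,h_3),\qquad(-\gamma-\beta,\,-1-\beta^3,\,h_3),$$
and the choices are 2, 2, 1. From then on only option 1 has a positive index, so it is used forever. □
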